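\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Tg}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\Cost}{\mathcal C}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{First-Order Model-Free Policy Gradient for Undiscounted Control-Affine Systems:
Global Convergence of the Capped Cost at Fixed Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence of a first-order model-free policy gradient (PG) method for undiscounted nonlinear control. The plant is any smooth deterministic control-affine system in continuous time, with inputs in a polytope and a known quadratic input cost. Episodes start from a smooth density that covers a bounded operating region. The objective is the cost of reaching a target set, capped at an arbitrary level. We first show that stopping the exploration at a random time gives a bounded, exactly unbiased estimate of the advantage of the deterministic controller, so the exploration never has to shrink. We then construct a policy class on which an off-policy gradient update competes with a convex program whose coefficients the learner does not know. With spline features refined according to the sample budget, the expected objective of a random iterate converges to the optimum over all controls. No critic, stabilizing initial policy, gradient dominance, or regularity of the optimal feedback is needed. For infinite-horizon regulation with quadratically growing state cost and a given locally stabilizing gain, polynomially many rollouts in $1/\epsilon$ give an $\epsilon$-optimal capped cost. The exponent depends on the plant and grows with its dimension.
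\end{abstract}

\section{Introduction}
Optimal regulation asks for a feedback law that brings a dynamical system to a desired operating point at least cost. Policy gradient (PG) methods search for such a law directly from observed trajectories. For the linear quadratic regulator (LQR), \citet{fazel2018} proved that the cost is gradient dominated, so that PG converges globally. Model-free variants now reach accuracy $\epsilon$ with $\widetilde O(1/\epsilon)$ samples \citep{moghaddam2024,li2026}.

\citet{sharma2026} study a first-order method for undiscounted LQR that uses neither a model nor a critic. They surround a deterministic controller with decaying Gaussian noise and show that this wrapper leaves the optimal gain unchanged. They then prove convergence up to a residual, assuming a bounded and unbiased gradient estimator whose construction they leave open. We ask whether a method of this kind can find the optimal deterministic controller of a \emph{nonlinear} system.

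Both ingredients of the linear argument fail there. First, exploration moves the optimum. For $x_{t+1}=u_t$ with stage cost $u^2+x^2+x^3+x^4$, the optimal input is zero. Under Gaussian exploration of scale $\sigma_t$, the derivative of the expected cost with respect to the mean input at time $t$ is $3\sigma_t^2$. General guarantees therefore shrink the exploration with the desired accuracy \citep{montenegro2024}. Second, gradient dominance is lost. The cost of a smooth feedback law can be discontinuous in the state, and the objective can be flat around a suboptimal policy (Section~\ref{sec:problem}).

Global PG guarantees beyond LQR rely on additional structure. They cover nearly linear systems \citep{han2023}, or stochastic control with exact gradients in function space \citep{reisinger2023,zhou2025}. Results for parameterized policies require closure under policy improvement \citep{bhandari2024}, or carry an error that measures how well the features fit the advantage functions of the iterates \citep{agarwal2021}. That error is hard to bound for deterministic dynamics, where the value functions of the iterates can jump. Value-based methods do converge on nonlinear systems, by solving the Bellman equation on a grid \citep{munos2000} or by fitting a critic from a stabilizing initial policy \citep{jiang2014}. To our knowledge, no model-free PG method without a critic was known to reach the global optimum for general control-affine systems.

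We give such a method for smooth deterministic control-affine systems in continuous time, with polytopic inputs and initial states that cover a bounded region. Our contributions are as follows:
\begin{itemize}
\item \textbf{Exploration without bias.} We apply a constant input for a random time and then hand over to the deterministic controller. Integration by parts in the hand-over time turns one finite rollout into a bounded, exactly unbiased estimate of that controller's advantage. This holds at fixed exploration, even if the value function is discontinuous (Theorem~\ref{thm:unbiased}).
\item \textbf{A global bound for general features.} We parameterize the controller by ratios of linear functions of $d$ nonnegative features. After $T$ first-order updates, the expected capped cost of a random iterate matches any fixed point of comparison in a convex program, up to $O(\sqrt{d/T})$ and one feature approximation error. Neither the program nor that error involves the value functions of the iterates (Theorem~\ref{thm:oracle}).
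\item \textbf{Global optimality and sample complexity.} With spline features, the expected capped cost converges to the optimum over all controls, from any initialization (Theorem~\ref{thm:global}). For infinite-horizon regulation with quadratically growing state cost and a locally stabilizing gain, the sample complexity is polynomial in $1/\epsilon$ for each plant (Corollary~\ref{cor:regulator}).
\end{itemize}
The update is an off-policy deterministic policy gradient in the sense of \citet{silver2014}. It weights states differently from the true gradient of the objective, which can vanish at suboptimal policies. Our exponents grow with the state dimension, and we do not improve the known rates for LQR.

Several ideas come from earlier work. Exploring first and then following the policy is due to \citet{kakade2002}. Derivatives with respect to a switching time are used by \citet{egerstedt2006}, and moving a time derivative onto a known weight is the modulating-function method of \citet{shinbrot1957}. Convex formulations in terms of occupation densities, with feedback laws given by ratios of densities, are established tools of model-based control \citep{vinter1993,rantzer2001,korda2016}. \citet{berthier2026} apply stochastic optimization to convex formulations of control-affine problems. For Markov decision processes, \citet{abbasi2014} compete with a linear family of occupation measures using the model, and \citet{neu2024} take gradient steps on feature occupancies. Our analysis uses a regret reduction as in \citet{evendar2009}, with the orthogonality behind regret matching \citep{hart2000}.

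\noindent\textbf{Organization.}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:exploration} analyzes the exploration scheme, Section~\ref{sec:algorithm} presents the algorithm, and Section~\ref{sec:convergence} gives its guarantees. All proofs are in Appendix~\ref{app:proofs}.

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_R^2=u^\top Ru$, and $(s)_+=\max\{s,0\}$. The space $C_c^1(\X)$ consists of the $C^1$ functions with compact support in $\X$, extended by zero. The norm $\|\psi\|_{C^k}$ bounds all derivatives of order at most $k$, and $\|\psi\|_{W^{1,1}}=\int(|\psi|+\|\nabla\psi\|)$. For an open set $S$, we let $S_\epsilon=\{x:\operatorname{dist}(x,\R^n\setminus S)>\epsilon\}$. Unmarked integrals are over $\R^n$.

\section{Problem Formulation}\label{sec:problem}
Consider the system and stage cost
\begin{equation}\label{eq:dynamics}
\dot x=F(x,u):=f(x)+g(x)u,\qquad c(x,u):=q(x)+u^\top Ru,
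\end{equation}
with state $x\in\R^n$, input $u\in U:=\operatorname{conv}\{v_1,\dots,v_M\}\subset\R^m$, and $R\succeq0$. The operating region $\X$ and the target $\Tg$ are bounded open sets with $\overline\Tg\subset\X$. Each episode starts from an independent state $x_0$ with density $p$. The learner knows $U$, $R$, $\X$ and $\Tg$. It observes the stage costs and the state trajectory, and hence the velocity along that trajectory. It does not know $f$, $g$, $q$ or $p$.

\begin{assumption}\label{as:plant}
The maps $f$ and $g$ are $C^\infty$. The function $q$ is nonnegative, locally Lipschitz, and positive on $\overline\X\setminus\Tg$. The density $p$ is $C^\infty$, compactly supported, and positive on $\overline\X$.
\end{assumption}
Positivity of $p$ plays the role of the positive definite initial covariance in LQR. We assume no controllability. The undiscounted optimal cost is
\begin{equation}\label{eq:value}
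V^*(x):=\inf\left\{\int_0^{t_f}c(x(t),u(t))\,dt:\ x(0)=x,\ \ x([0,t_f])\subset\X,\ \ x(t_f)\in\Tg\right\},
\end{equation}
where the infimum is over $t_f\ge0$ and measurable controls with values in $U$, and $\inf\emptyset=\infty$. A \emph{policy} is a $C^1$ map $\mu:\X\to U$. Its cost $V^\mu$ is defined by \eqref{eq:value} with $u(t)=\mu(x(t))$. Both functions vanish on $\Tg$. Both are upper semicontinuous, and hence measurable, because $\X$ and $\Tg$ are open.

A policy may fail to reach the target, so we fix a cap $\Lambda>0$ and define
\begin{equation}\label{eq:objective}
W^\mu:=\min\{V^\mu,\Lambda\},\qquad J(\mu):=\E[W^\mu(x_0)],\qquad J^*:=\E[\min\{V^*(x_0),\Lambda\}].
\end{equation}
One finite rollout measures $W^\mu(x)$ exactly. We run $\mu$ until the state enters $\Tg$, the state leaves $\X$, or the cost reaches $\Lambda$. This takes time at most $\Lambda/\min_{\overline\X\setminus\Tg}q$. Since $V^\mu\ge V^*$, Markov's inequality gives, for $s>0$,
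\[
\Pr\big(V^*(x_0)\le\Lambda-s\ \text{ and }\ V^\mu(x_0)>V^*(x_0)+s\big)\le\frac{J(\mu)-J^*}{s}.
\]
A small gap therefore means that $\mu$ reaches the target almost optimally from nearly every state where this is possible with cost below the cap.

The objective is not gradient dominated. Take $\dot x=u$, $U=[-1,1]$, $\X=(-2,2)$, $\Tg=(-1,1)$ and $c=x^2+u^2$. Every policy within uniform distance $1/4$ of $\mu(x)=x/2$ has $W^\mu=\Lambda$ outside $\Tg$. Thus $J$ is constant and suboptimal on a neighborhood of this policy.

\section{Exploration with Nonlinear Policies}\label{sec:exploration}
We first describe the exploration scheme and identify the quantity it estimates. We then show that this quantity controls the gap to the global optimum.

\subsection{Randomly Stopped Probes}
Write $F_j(x):=F(x,v_j)$. Fix any $\sigma>0$ such that, for every $j$, the solutions of $\dot x=F_j(x)$ from the support of $p$ exist on $[0,\sigma]$. All small $\sigma$ qualify, and all $\sigma$ qualify if $f$ and $g$ are globally Lipschitz. The value of $\sigma$ stays fixed throughout.

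A \emph{probe} of $\mu$ at vertex $j$ is the following experiment. Draw $x_0\sim p$ and an independent time $\tau$, uniform on $[0,\sigma]$. Apply the constant input $v_j$ on $[0,\tau]$; the state may leave $\X$ during this phase. Then roll out $\mu$ from $y:=x(\tau)$ to measure $W^\mu(y)$.

We correct the stage cost by removing the energy of the deviation from the policy:
\begin{equation}\label{eq:ell}
\ell_j^\mu(x):=c(x,v_j)-\|v_j-\mu(x)\|_R^2=c(x,\mu(x))+2\mu(x)^\top R\,(v_j-\mu(x)).
\end{equation}
Let $\omega(t):=t(\sigma-t)/\sigma^2$. For a test function $\psi\in C_c^1(\X)$, the probe returns
\begin{equation}\label{eq:Z}
Z_j^\mu(\psi):=\omega(\tau)\psi(y)\ell_j^\mu(y)-W^\mu(y)\Big(\omega'(\tau)\psi(y)+\omega(\tau)\nabla\psi(y)^\top\dot x(\tau^-)\Big),
\end{equation}
with $Z_j^\mu(\psi):=0$ if $y\notin\X$. This is linear in $\psi$ and uses only observed quantities. A single probe evaluates it for all $\psi$ at once.

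\subsection{The Advantage of the Deterministic Policy}
If $W^\mu$ were differentiable, the corrected advantage of the input $v_j$ would be $\ell_j^\mu+(\nabla W^\mu)^\top F_j$. Since $W^\mu$ can jump, we use the weak form
\begin{equation}\label{eq:advantage}
\A_j^\mu[\psi]:=\int\psi\,\ell_j^\mu-\int W^\mu\dv(\psi F_j),\qquad\psi\in C_c^1(\X).
\end{equation}
This definition does not involve the exploration. Let $p_{j,t}$ be the density of the state after $v_j$ has been applied for time $t$, and set
\[
\nu_j:=\frac1\sigma\int_0^\sigma\omega(t)\,p_{j,t}\,dt .
\]
Let $\bar c:=\max_{\overline\X}q+4\max_j\|v_j\|_R^2$, so that $|\ell_j^\mu|\le\bar c$. Fix any number
\[
\Gamma\ge\bar c+\Lambda/\sigma+\Lambda\max_j\max_{\overline\X}\|F_j\|.
\]

\begin{theorem}[Unbiased Exploration]\label{thm:unbiased}
Under Assumption~\ref{as:plant}, each $\nu_j$ is $C^\infty$ and positive on $\overline\X$. For every policy $\mu$ and every $\psi\in C_c^1(\X)$,
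\begin{equation}\label{eq:unbiased}
\E[Z_j^\mu(\psi)]=\A_j^\mu[\nu_j\psi],\qquad
|Z_j^\mu(\psi)|\le\Gamma\big(|\psi(y)|+\|\nabla\psi(y)\|\big).
\end{equation}
\end{theorem}
Exploration thus enters the mean only through a positive weight $\nu_j$ on states, which does not depend on the policy. This parallels the identity of \citet{sharma2026}, in which exploration changes the LQR objective only through the initial covariance and a constant.

\subsection{Optimality Certificates}
A \emph{flow} is a tuple $\lambda=(\lambda_1,\dots,\lambda_M)$ of nonnegative functions in $C_c^1(\X)$. One may read $\lambda_j(x)$ as the density of time spent at $x$ using $v_j$. Let $|\lambda|:=\sum_j\lambda_j$ and $\bar u_\lambda:=\sum_j\lambda_jv_j/|\lambda|$, with $\bar u_\lambda:=v_1$ where $|\lambda|=0$. Define
\begin{equation}\label{eq:flowcost}
\Cost(\lambda):=\int|\lambda|\,c(x,\bar u_\lambda)+\Lambda\int_{\R^n\setminus\Tg}\Big(p-\sum_j\dv(\lambda_jF_j)\Big)_+ .
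\end{equation}
The first term is the running cost of the flow. The second charges $\Lambda$ for initial mass that the flow fails to carry to the target. It is a penalized form of the density inequality of \citet{rantzer2001}.

\begin{theorem}[Comparison with Flows]\label{thm:flows}
Under Assumption~\ref{as:plant}, the following hold for every policy $\mu$ and every flow $\lambda$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $J(\mu)+\sum_j\A_j^\mu[\lambda_j]\le\Cost(\lambda)$.
\item If $\sum_j\lambda_j(v_j-\mu)=0$ on $\X$, then $\sum_j\A_j^\mu[\lambda_j]\ge0$.
\item The functional $\Cost$ is convex, and its infimum over flows is $J^*$.
\end{enumerate}
\end{theorem}
Part~(c) is a no-gap statement of the kind studied by \citet{vinter1993} and \citet{korda2016}; we prove a quantitative version. Together, Theorems~\ref{thm:unbiased} and~\ref{thm:flows} show that probes detect every suboptimal policy. If $\E[Z_j^\mu(\psi)]\ge0$ for all $j$ and all $\psi\ge0$, then $J(\mu)=J^*$, whatever the value of $\sigma$.

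\section{Model-Free Nonlinear Policy Gradient}\label{sec:algorithm}
We now choose a policy class adapted to Theorem~\ref{thm:flows}(b) and form the update from probes.

\subsection{Policy Class and Gradient Estimator}
Let $\phi=(\phi_1,\dots,\phi_d)$ be nonnegative $C^1$ features on $\X$. Let $\chi\in C_c^1(\X)$ be a cutoff with $0\le\chi\le1$. We require, for some $L\ge1$,
\begin{equation}\label{eq:features}
\sum_\alpha\phi_\alpha=1,\qquad\sum_\alpha\|\nabla\phi_\alpha\|\le L,\qquad\|\nabla\chi\|\le L\qquad\text{on }\X.
\end{equation}
Given an iteration budget $T$ and a number $B\ge1$, each vertex has a parameter block
$\theta_j=(a_j,b_j)\in\Theta:=[T^{-1/2},1]^d\times[1,B]^d$. The policy is the deterministic feedback
\begin{equation}\label{eq:policy}
\mu_\theta(x):=\frac{\sum_j\xi_j(x)v_j}{\sum_j\xi_j(x)},\qquad
\xi_j(x):=\frac{a_j^\top\phi(x)}{b_j^\top\phi(x)}.
\end{equation}
In the analysis, the numerators of the $\xi_j$ represent a flow, and the denominators cancel the unknown weights $\nu_j$. One probe at vertex $j$ gives the update direction
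\begin{equation}\label{eq:gradient}
\widehat\gamma_j:=\Big(\big(Z_j^{\mu_\theta}(\chi\phi_\alpha)\big)_{\alpha=1}^d,\ \ \big(-Z_j^{\mu_\theta}(\chi\xi_j\phi_\alpha)\big)_{\alpha=1}^d\Big)\in\R^{2d}.
\end{equation}

To interpret \eqref{eq:gradient}, consider an open part of $\X\setminus\overline\Tg$ where $V^{\mu_\theta}$ is $C^1$ and below the cap. There the advantage \eqref{eq:advantage} has density $(v_j-\mu_\theta)^\top(2R\mu_\theta+g^\top\nabla V^{\mu_\theta})$. Differentiating \eqref{eq:policy} shows that this region contributes to $\E[\widehat\gamma_j]$ with density
\[
\chi\,\nu_j\,(b_j^\top\phi)\Big(\sum_i\xi_i\Big)\cdot
\Big(\frac{\partial\mu_\theta}{\partial\theta_j}\Big)^{\!\top}\big(2R\mu_\theta+g^\top\nabla V^{\mu_\theta}\big).
\]
This is the deterministic policy gradient integrand of \citet{silver2014} times a nonnegative state weight. The estimator also registers the jumps of $W^{\mu_\theta}$, which lets it leave flat regions of $J$.

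\subsection{Policy Gradient Algorithm}
Algorithm~\ref{alg:pg} takes projected steps along \eqref{eq:gradient}. The projection $\Pi_\Theta$ clips each coordinate. The method uses $MT$ rollouts and carries only policy parameters from one iteration to the next.

\begin{algorithm}[ht]
\caption{Model-Free Policy Gradient with Randomly Stopped Probes}\label{alg:pg}
\KwIn{features $\phi$, cutoff $\chi$, constants $\sigma,\Lambda,\Gamma,L,B,T$, and any $\theta^0\in\Theta^M$.}
Set $\zeta=\sqrt{d/T}/(16\Gamma L)$ and draw $\hat k$ uniformly from $\{0,\dots,T-1\}$\;
\For{$k=0,\dots,T-1$}{
 \For{$j=1,\dots,M$}{
  Run a fresh probe of $\mu_{\theta^k}$ at vertex $j$ and form $\widehat\gamma_j^k$ by \eqref{eq:gradient}\;
  Set $\theta_j^{k+1}=\Pi_\Theta(\theta_j^k-\zeta\widehat\gamma_j^k)$\;
 }
}
\KwOut{the deterministic feedback $\hat\mu=\mu_{\theta^{\hat k}}$.}
\end{algorithm}

\section{Convergence, Global Optimality, and Sample Complexity}\label{sec:convergence}
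We first bound the performance of Algorithm~\ref{alg:pg} for any features satisfying \eqref{eq:features}. We then specialize to splines and to infinite-horizon regulation.

\subsection{Finite-Time Performance}
Each $w=(w_1,\dots,w_M)$ with $w_j\in[0,\infty)^d$ defines a flow $\lambda_j^w:=\chi\,\nu_j\,w_j^\top\phi$. Write $|\psi|_L:=|\psi|+\|\nabla\psi\|/L$ pointwise, and define the approximation error
\begin{equation}\label{eq:eB}
e_B:=\inf_{b,\kappa}\ \max_j\ \sup_{\X}\ \big|b_j^\top\phi-\kappa/\nu_j\big|_L .
\end{equation}
The infimum is over $b_1,\dots,b_M\in[1,B]^d$ and nonnegative $\kappa\in C^1(\X)$.

\begin{theorem}[Finite-Time Performance]\label{thm:oracle}
Under Assumption~\ref{as:plant} and \eqref{eq:features}, for every initialization and every $w\ge0$, the output of Algorithm~\ref{alg:pg} satisfies
\begin{equation}\label{eq:oracle}
\E[J(\hat\mu)]\le\Cost(\lambda^w)+\|w\|_\infty\,M\Gamma LB\left(20B\sqrt{\frac dT}+6e_B\right).
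\end{equation}
\end{theorem}
The map $w\mapsto\Cost(\lambda^w)$ is convex and depends on the unknown plant. The algorithm competes with it without evaluating it. The features need only approximate one good flow and the fixed functions $\kappa/\nu_j$. They need not approximate any value or advantage function. The factor $\|w\|_\infty$ measures how well the probes cover the chosen flow.

\subsection{Global Optimality}
Let $\beta$ be the centered cardinal B-spline of degree $n+1$. For $h\in(0,1]$ and $\alpha\in\mathbb Z^n$, let $\phi_\alpha(x):=\prod_{i=1}^n\beta(x_i/h-\alpha_i)$. The \emph{spline features of mesh $h$} are those $\phi_\alpha$ whose support meets $\X$. The cutoff $\chi$ is the sum of those whose support lies in $\X$. Then \eqref{eq:features} holds with $L=2n/h$, and $d=O(h^{-n})$.

Define $V^*_{\epsilon,H}$ by \eqref{eq:value} with $\X_\epsilon$ and $\Tg_\epsilon$ in place of $\X$ and $\Tg$, and with $t_f\le H$. Let $J^*_{\epsilon,H}:=\E[\min\{V^*_{\epsilon,H}(x_0),\Lambda\}]$. Every trajectory admissible in \eqref{eq:value} has a positive margin and a finite duration. Dominated convergence therefore gives
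\begin{equation}\label{eq:limit}
\lim_{H\to\infty}\lim_{\epsilon\downarrow0}J^*_{\epsilon,H}=J^*.
\end{equation}

\begin{theorem}[Global Convergence]\label{thm:global}
Let Assumption~\ref{as:plant} hold. Given $T$, set $\epsilon:=T^{-1/(5n+8)}$ and run Algorithm~\ref{alg:pg} with spline features of mesh $h=\epsilon^3$ and $B=\log T$. There are constants $C$ and $T_0$, independent of the target and the initialization, such that for all $T\ge T_0$ and $H\ge1$,
\begin{equation}\label{eq:global}
\E[J(\hat\mu)]\le J^*_{\epsilon,H}+e^{CH}\epsilon\log^2T .
\end{equation}
In particular, $\E[J(\hat\mu)]\to J^*$ as $T\to\infty$, with the exploration $\sigma$ held fixed.
\end{theorem}
The benchmark $J^*$ is the optimum over all measurable controls. The optimal value may be discontinuous, and an optimal feedback need not exist. The horizon $H$ appears only in the analysis.

\subsection{Sample Complexity of Infinite-Horizon Regulation}
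Let $V_\infty^*(x)$ be the infimum of $\int_0^\infty c\,dt$ from $x$, over all controls with values in $U$ whose trajectory exists for all time. There is no target and no state constraint in this definition.

\begin{assumption}\label{as:regulator}
We have $f(0)=0$, $0\in\X$ and $0\in\operatorname{int}U$. There are $q_0,q_1>0$ with $q_0\|x\|^2\le q(x)\le q_1\|x\|^2$ on $\X$. The region $\X$ contains the closure of $\{V_\infty^*<\Lambda\}$. A gain $K_0$ is given such that $Df(0)+g(0)K_0$ is Hurwitz.
\end{assumption}
We take $\Tg=\{\|x\|<r\}$ and deploy $\hat\mu$ until the state enters $\Tg$, then $u=K_0x$ forever. Let $\widetilde V$ be the infinite-horizon cost of this controller, with $\widetilde V:=\infty$ where $V^{\hat\mu}=\infty$. The gain $K_0$ is not used in training.

\begin{corollary}[Polynomial Sample Complexity]\label{cor:regulator}
Under Assumptions~\ref{as:plant} and~\ref{as:regulator}, there are constants $N$ and $r_1>0$ such that, for $0<r\le r_1$ and $T\ge r^{-N}$, the algorithm of Theorem~\ref{thm:global} satisfies
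\begin{equation}\label{eq:regulator}
\E\big[\min\{\widetilde V(x_0),\Lambda\}-\min\{V_\infty^*(x_0),\Lambda\}\big]\le Nr^2 .
\end{equation}
Suppose also that a backup controller has cost at most $\overline V$ from every point of $\overline\X$. Switch to it if the cost reaches $\Lambda$ or the state reaches $\partial\X$ before $\Tg$ is entered. The resulting uncapped cost $\widetilde V_{\rm b}$ satisfies
\begin{equation}\label{eq:backup}
\E\big[(\widetilde V_{\rm b}(x_0)-V_\infty^*(x_0))\,\mathbf 1\{V_\infty^*(x_0)\le\Lambda/2\}\big]\le3N(1+\overline V/\Lambda)\,r^2 .
\end{equation}
\end{corollary}
Each rollout lasts at most $\sigma+\Lambda/(q_0r^2)$. For a fixed problem, both the number of rollouts and the total interaction time are therefore polynomial in the inverse accuracy.

\section{Conclusion}
A first-order PG method without a model or a critic can reach the globally optimal capped cost for smooth control-affine systems, with no reduction of the exploration. Random stopping removes the exploration bias, and the ratio parameterization replaces gradient dominance by a comparison with a single flow. The argument needs deterministic continuous-time dynamics, observed velocities, and initial states that cover the operating region. Process noise, last-iterate guarantees, and smaller exponents remain open.

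\appendix
\section{Proofs}\label{app:proofs}
Below, $C$ denotes a constant that may change from line to line. It may depend on $f,g,q,R,U,\X,p,\sigma,\Lambda$ and $\Gamma$, but not on $\Tg,\epsilon,H,h$ or $T$.

\begin{enumerate}[label=(\roman*),ref=\roman*,leftmargin=0pt,itemindent=2em,labelwidth=1.5em,labelsep=0.5em,itemsep=7pt]

\item \textbf{Proof of Theorem~\ref{thm:unbiased}.}
The probing trajectories sweep a compact set. Multiplying $F_j$ by a smooth compactly supported function equal to one near this set gives a complete vector field with the same probing trajectories. Hence $p_{j,t}(x)$ is smooth in $(t,x)$ and solves
$\partial_tp_{j,t}+\dv(p_{j,t}F_j)=0$. Thus $\nu_j$ is smooth. It is positive on $\overline\X$ because $p_{j,0}=p$ is positive there and $\omega>0$ on $(0,\sigma)$.

Since $\omega(0)=\omega(\sigma)=0$, integration by parts in time gives
\[
\frac1\sigma\int_0^\sigma\omega'(t)p_{j,t}\,dt=-\frac1\sigma\int_0^\sigma\omega(t)\,\partial_tp_{j,t}\,dt=\dv(\nu_jF_j).
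\]
The pair $(\tau,y)$ has density $p_{j,t}(y)/\sigma$, and $\dot x(\tau^-)=F_j(y)$. Therefore
\[
\E[Z_j^\mu(\psi)]=\int\nu_j\psi\,\ell_j^\mu-\int W^\mu\big(\psi\dv(\nu_jF_j)+\nu_j\nabla\psi^\top F_j\big)=\A_j^\mu[\nu_j\psi].
\]
The bound in \eqref{eq:unbiased} follows from $0\le\omega\le1$, $|\omega'|\le1/\sigma$, $|\ell_j^\mu|\le\bar c$ and $0\le W^\mu\le\Lambda$.
\hfill$\square$

\item\label{item:flow} \textbf{Construction of a smooth near-optimal flow.}
Fix $\epsilon\in(0,1]$ and $H\ge1$. We construct a flow $\lambda^\circ$ with
\begin{equation}\label{eq:flowbound}
\Cost(\lambda^\circ)\le J^*_{\epsilon,H}+CH\epsilon .
\end{equation}
It superposes open-loop controls, so no regularity of an optimal feedback is needed.

Let $L_F$ be a Lipschitz constant of $F(\cdot,u)$ on the convex hull of $\overline\X$, uniform over $u\in U$. Put $s:=\frac\epsilon2e^{-L_FH}$. By translating and scaling a fixed bump function, take a smooth partition of unity $(\vartheta_i)$ on $\R^n$ whose supports have diameter at most $s$. It satisfies $\|\vartheta_i\|_{C^2}\le Cs^{-2}$, and at most $Cs^{-n}$ of the supports meet $\X$.

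Let $m_i$ be the infimum of $V^*_{\epsilon,H}$ on the support of $\vartheta_i$, and let $I:=\{i:m_i<\Lambda\}$. For $i\in I$, choose a point in that support and a control $u_i$ on $[0,H_i]$, with $H_i\le H$, that is admissible for $V^*_{\epsilon,H}$ from that point and costs at most $m_i+\epsilon$.

Apply the same control from any $x$ in the support of $\vartheta_i$. By Gr\"onwall's inequality, the trajectory stays within $se^{L_FH}=\epsilon/2$ of the chosen one. It therefore remains in $\X_{\epsilon/2}$ and ends in $\Tg$. Since $q$ is Lipschitz on $\overline\X$, its cost is at most
\begin{equation}\label{eq:cellcost}
m_i+CH\epsilon\le\min\{V^*_{\epsilon,H}(x),\Lambda\}+CH\epsilon .
\end{equation}

Let $\Phi_t^i$ be the solution map under $u_i$, let $\Psi_t^i$ be its inverse, and let
$p_t^i:=((p\vartheta_i)\circ\Psi_t^i)\,|\det D\Psi_t^i|$ be the transported density. The relevant trajectories stay in $\X$. The variational equations and Gr\"onwall's inequality therefore bound the derivatives of $\Psi_t^i$ of orders one to three by $e^{CH}$ on the support of $p_t^i$. Consequently,
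\begin{equation}\label{eq:pieces}
|I|\le e^{CH}\epsilon^{-n},\qquad\|p_t^i\|_\infty\le e^{CH},\qquad\|p_t^i\|_{C^2}\le e^{CH}\epsilon^{-2}.
\end{equation}
The support of $p_t^i$ lies in $\X_{\epsilon/2}$ and has diameter at most $\epsilon$.

Using a triangulation of $U$, write $u_i(t)=\sum_j\pi_{ij}(t)v_j$ with measurable convex weights. Define
\begin{equation}\label{eq:lambdacirc}
\lambda_j^\circ:=\sum_{i\in I}\int_0^{H_i}\pi_{ij}(t)\,p_t^i\,dt .
\end{equation}
This is a flow. Since $F$ is affine in $u$, integrating the continuity equation in time gives
\[
\sum_j\dv(\lambda_j^\circ F_j)=\sum_{i\in I}\int_0^{H_i}\dv\big(p_t^iF(\cdot,u_i(t))\big)\,dt=\sum_{i\in I}\big(p\vartheta_i-p_{H_i}^i\big).
\]
Each $p_{H_i}^i$ is supported in $\Tg$. The second term of $\Cost(\lambda^\circ)$ is therefore at most
\[
\Lambda\sum_{i\notin I}\int p\vartheta_i=\sum_{i\notin I}\int p\vartheta_i\min\{V^*_{\epsilon,H},\Lambda\}.
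\]
By Jensen's inequality in $u$, the first term is at most $\sum_{i\in I}\int_0^{H_i}\!\int p_t^i(x)\,c(x,u_i(t))\,dx\,dt$. By \eqref{eq:cellcost}, this is at most $\sum_{i\in I}\int p\vartheta_i\min\{V^*_{\epsilon,H},\Lambda\}+CH\epsilon$. Adding the two bounds proves \eqref{eq:flowbound}.
\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:flows}.}
By \eqref{eq:ell}, we have pointwise
\begin{equation}\label{eq:tangent}
\sum_j\lambda_j\ell_j^\mu=|\lambda|\big(c(x,\bar u_\lambda)-\|\bar u_\lambda-\mu\|_R^2\big).
\end{equation}

\emph{Part (a).} Equations \eqref{eq:advantage} and \eqref{eq:tangent} give
\[
J(\mu)+\sum_j\A_j^\mu[\lambda_j]\le\int|\lambda|\,c(x,\bar u_\lambda)+\int W^\mu\Big(p-\sum_j\dv(\lambda_jF_j)\Big).
\]
The claim follows because $0\le W^\mu\le\Lambda$ and $W^\mu=0$ on $\Tg$.

\emph{Part (b).} Write $\varrho:=|\lambda|$, $F_\mu(x):=F(x,\mu(x))$ and $c_\mu(x):=c(x,\mu(x))$. The hypothesis gives $\sum_j\lambda_jF_j=\varrho F_\mu$ and $\sum_j\lambda_j\ell_j^\mu=\varrho c_\mu$. Let $\Phi_t$ be the solution map of the $C^1$ field $F_\mu$. For small $t>0$, all trajectories from the support of $\varrho$ stay in a fixed compact subset of $\X$ up to time $t$. Concatenating trajectories shows that, on this support,
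\[
V^\mu(x)\le\int_0^tc_\mu(\Phi_sx)\,ds+V^\mu(\Phi_tx).
\]
Since $c_\mu\ge0$, the same inequality holds for $W^\mu$. Multiply it by $\varrho$, integrate, and change variables to obtain
\[
0\le\int\varrho(x)\int_0^tc_\mu(\Phi_sx)\,ds\,dx+\int W^\mu(\varrho_t-\varrho),
\]
where $\varrho_t(y)=\varrho(\Phi_{-t}y)\exp\big(-\int_0^t\dv F_\mu(\Phi_{-s}y)\,ds\big)$. As $t\downarrow0$, the quotient $(\varrho_t-\varrho)/t$ converges uniformly to $-\dv(\varrho F_\mu)$, with supports in a fixed compact set. Since $W^\mu$ is bounded, dividing by $t$ and passing to the limit gives
\[
0\le\int\varrho c_\mu-\int W^\mu\dv(\varrho F_\mu)=\sum_j\A_j^\mu[\lambda_j].
\]

\emph{Part (c).} By \eqref{eq:tangent}, the first integrand in \eqref{eq:flowcost} is the maximum over $\mu\in U$ of linear functions of $\lambda(x)$ whose coefficients are bounded by $\bar c$. Hence $\Cost$ is convex, and for any two flows,
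\begin{equation}\label{eq:lipschitz}
|\Cost(\lambda)-\Cost(\lambda')|\le C\sum_j\|\lambda_j-\lambda_j'\|_{W^{1,1}} .
\end{equation}
Equations \eqref{eq:limit} and \eqref{eq:flowbound} give $\inf\Cost\le J^*$. Conversely, given $\lambda$, choose a nonnegative $\chi_0\in C_c^1(\X)$ equal to one on its support. For $\delta>0$, set $\lambda_j^\delta:=\chi_0(\lambda_j+\delta)$ and $\mu:=\sum_j(\lambda_j+\delta)v_j/\sum_j(\lambda_j+\delta)$. Parts (a) and (b) give $J^*\le J(\mu)\le\Cost(\lambda^\delta)$. Let $\delta\downarrow0$ and use \eqref{eq:lipschitz}.
\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:oracle}.}
We first bound the update. The product rule gives $|\psi\psi'|_L\le|\psi|_L|\psi'|_L$ for any two $C^1$ functions. By \eqref{eq:features} and the definition of $\Theta$,
\[
|\chi|_L\le2,\qquad\sum_\alpha|\phi_\alpha|_L\le2,\qquad|\xi_j|_L\le2+B\le3B .
\]
Theorem~\ref{thm:unbiased} gives $|Z_j^\mu(\psi)|\le\Gamma L|\psi|_L(y)$. The two halves of $\widehat\gamma_j^k$ therefore have $\ell^1$ norms at most $4\Gamma L$ and $12\Gamma LB$. In particular, $\|\widehat\gamma_j^k\|\le16\Gamma LB$.

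Write $Z_j^k$, $\A_j^k$ and $\xi_j^k$ for the quantities at $\theta^k$. For any $\theta_j^\circ=(a_j^\circ,b_j^\circ)$, linearity of \eqref{eq:Z} gives
\begin{equation}\label{eq:linear}
\langle\widehat\gamma_j^k,\theta_j^\circ\rangle=Z_j^k\big(\chi\,(a_j^{\circ\top}\phi-\xi_j^k\,b_j^{\circ\top}\phi)\big).
\end{equation}
The test function vanishes identically when $\theta_j^\circ=\theta_j^k$. Hence $\langle\widehat\gamma_j^k,\theta_j^k\rangle=0$ for every sample.

Now let $\theta_j^\circ\in\Theta$. As in online gradient descent \citep{zinkevich2003}, nonexpansiveness of $\Pi_\Theta$ gives
\[
\|\theta_j^{k+1}-\theta_j^\circ\|^2\le\|\theta_j^k-\theta_j^\circ\|^2+2\zeta\langle\widehat\gamma_j^k,\theta_j^\circ\rangle+\zeta^2(16\Gamma LB)^2 .
\]
The diameter of $\Theta$ is at most $B\sqrt d$. Summing over $k$ and $j$ and substituting $\zeta$ yields
\begin{equation}\label{eq:regret}
-\frac1T\sum_{k=0}^{T-1}\sum_j\langle\widehat\gamma_j^k,\theta_j^\circ\rangle\le16M\Gamma LB^2\sqrt{d/T}.
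\end{equation}

We now choose $\theta^\circ$. If $w=0$, the claim is Theorem~\ref{thm:flows}(a), so let $A:=\|w\|_\infty>0$. Set $a_j^\circ:=\max\{w_j/A,\,T^{-1/2}\}$ coordinatewise. Take any $b^\circ$ and $\kappa$ admissible in \eqref{eq:eB}. Put $\eta_j:=b_j^{\circ\top}\phi-\kappa/\nu_j$ and $\bar\eta:=\max_j\sup_\X|\eta_j|_L$. The test function in \eqref{eq:linear} splits as
\[
\frac{\lambda_j^w}{A\nu_j}-\frac{\chi\kappa\xi_j^k}{\nu_j}+\chi\,(a_j^\circ-w_j/A)^\top\phi-\chi\xi_j^k\eta_j .
\]
The last two terms contribute at most $4\Gamma LT^{-1/2}$ and $6\Gamma LB\bar\eta$ to $|Z_j^k|$. Let $\E_k$ denote expectation given the first $k$ iterations. Theorem~\ref{thm:unbiased} gives
\[
\sum_j\E_k\langle\widehat\gamma_j^k,\theta_j^\circ\rangle\le\frac1A\sum_j\A_j^k[\lambda_j^w]-\sum_j\A_j^k[\chi\kappa\xi_j^k]+M\Gamma L\big(4T^{-1/2}+6B\bar\eta\big).
\]
By Theorem~\ref{thm:flows}(a), the first sum on the right is at most $\Cost(\lambda^w)-J(\mu_{\theta^k})$. By \eqref{eq:policy}, we have $\sum_j\xi_j^k(v_j-\mu_{\theta^k})=0$, so the second sum is nonnegative by Theorem~\ref{thm:flows}(b). Rearranging,
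\[
J(\mu_{\theta^k})\le\Cost(\lambda^w)+AM\Gamma L\big(4T^{-1/2}+6B\bar\eta\big)-A\sum_j\E_k\langle\widehat\gamma_j^k,\theta_j^\circ\rangle .
\]
Average over $k$, take expectations, and apply \eqref{eq:regret}. Using $T^{-1/2}\le B^2\sqrt{d/T}$ and taking the infimum over $b^\circ$ and $\kappa$ gives \eqref{eq:oracle}.
\hfill$\square$

\item \textbf{Proof of Theorem~\ref{thm:global}.}
We use two standard facts about the splines $\phi_\alpha$, $\alpha\in\mathbb Z^n$. First, the local operator $S_h\psi:=\sum_\alpha\psi(h\alpha)\phi_\alpha$ reproduces affine functions. Taylor's theorem then gives
\begin{equation}\label{eq:schoenberg}
\|S_h\psi-\psi\|_{C^1}\le Ch\|\psi\|_{C^2}.
\end{equation}
Second, quasi-interpolation with splines of degree $n+1$ \citep{deboor1973} gives the following. For each fixed $\psi\in C_c^\infty(\R^n)$, there are coefficients $\psi_\alpha=\psi(h\alpha)+O(h)$ such that $\eta:=\sum_\alpha\psi_\alpha\phi_\alpha-\psi$ satisfies $|\eta|+h\|\nabla\eta\|=O(h^{n+2})$. Both estimates are uniform in $\alpha$ and $x$.

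\emph{The denominators.} Let $\kappa$ be the constant $2\max_j\max_{\overline\X}\nu_j$. On $\overline\X$, the function $\kappa/\nu_j$ takes values in $[2,C]$. Near $\overline\X$, it agrees with a function in $C_c^\infty(\R^n)$. For large $T$, its quasi-interpolation coefficients on our features lie in $[1,C+1]\subset[1,B]$. Hence $e_B\le Ch^{n+2}$.

\emph{The numerators.} Take $\lambda^\circ$ from (\ref{item:flow}), extend $\lambda_j^\circ/\nu_j$ by zero outside $\X$, and set $w_{j\alpha}:=(\lambda_j^\circ/\nu_j)(h\alpha)\ge0$. By \eqref{eq:pieces} and \eqref{eq:lambdacirc},
\[
\|w\|_\infty\le e^{CH}\epsilon^{-n}.
\]
The function $S_h(\lambda_j^\circ/\nu_j)$ is supported within distance $Ch$ of $\X_{\epsilon/2}$. Since $h=\epsilon^3$, we have $\chi=1$ there for large $T$. Thus $\lambda_j^w=\nu_jS_h(\lambda_j^\circ/\nu_j)$.

Apply \eqref{eq:schoenberg} to each piece $p_t^i/\nu_j$. By \eqref{eq:pieces}, the error has $C^1$ norm at most $e^{CH}h\epsilon^{-2}$, and its support has volume at most $C\epsilon^n$. Integrating over $t$ and summing over the at most $e^{CH}\epsilon^{-n}$ indices $i$ gives
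\[
\|\lambda_j^w-\lambda_j^\circ\|_{W^{1,1}}\le e^{CH}h\epsilon^{-2}=e^{CH}\epsilon .
\]
By \eqref{eq:flowbound} and \eqref{eq:lipschitz}, it follows that $\Cost(\lambda^w)\le J^*_{\epsilon,H}+e^{CH}\epsilon$.

\emph{The remaining terms.} We have $L=2n\epsilon^{-3}$, $d\le C\epsilon^{-3n}$ and $T=\epsilon^{-(5n+8)}$. The second term of \eqref{eq:oracle} is therefore at most
\[
e^{CH}B^2\epsilon^{-n-3}\big(\epsilon^{n+4}+\epsilon^{3n+6}\big)\le2e^{CH}\epsilon\log^2T .
\]
The conditions on $T$ used above involve neither $H$ nor $\Tg$. This proves \eqref{eq:global}. Finally, let $T\to\infty$ and then $H\to\infty$. Convergence follows from \eqref{eq:limit} and $J(\hat\mu)\ge J^*$.
\hfill$\square$

\item \textbf{Proof of Corollary~\ref{cor:regulator}.}
The feedback $K_0x$ is admissible near the origin and locally exponentially stabilizing. Hence there are $r_0,C_1>0$ such that its cost is at most $C_1\|x\|^2$ for $\|x\|\le r_0$. Let $S:=\{V_\infty^*<\Lambda\}$ and $C_2:=\max\{C_1,\Lambda/r_0^2\}$. Then $V_\infty^*(x)\le C_2\|x\|^2$ on $S$. Take $r\le r_0$ small enough that $r^2\le\Lambda$ and $\overline\Tg\subset\X$.

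Fix $x\in S$ and a control whose cost is less than $\min\{V_\infty^*(x)+r^2,\Lambda\}$. Let $z(t)$ be its remaining cost at time $t$. Every tail of this control is $r^2$-optimal. Thus $x(t)\in S$ and $z(t)\le C_2\|x(t)\|^2+r^2$. As long as $\|x(t)\|\ge r/2$, we have almost everywhere
\[
\dot z\le-q_0\|x(t)\|^2\le-\max\Big\{\frac{q_0z}{C_2+4},\ \frac{q_0r^2}4\Big\}.
\]
Since $0\le z<\Lambda$, the state enters $\{\|x\|<r/2\}$ before time
\[
H:=\frac{C_2+4}{q_0}\log\frac\Lambda{r^2}+\frac4{q_0}+1 .
\]
Suppose that $\epsilon\le r/2$ and $\epsilon<\operatorname{dist}(\overline S,\R^n\setminus\X)$. Stopped inside this ball, the trajectory is admissible for $V^*_{\epsilon,H}$. Hence
\[
J^*_{\epsilon,H}\le\E[\min\{V_\infty^*(x_0),\Lambda\}]+r^2 .
\]

The constants in Theorem~\ref{thm:global} do not depend on $r$. For small $r$, the factor $e^{CH}$ is at most a fixed power of $1/r$. For large $N$, the condition $T\ge r^{-N}$ therefore ensures $T\ge T_0$, both conditions on $\epsilon$, and $e^{CH}\epsilon\log^2T\le r^2$. Since $\widetilde V\le V^{\hat\mu}+C_1r^2$, the left side of \eqref{eq:regulator} is at most $(C_1+2)r^2$. Taking also $N\ge C_1+2$ proves \eqref{eq:regulator}.

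For \eqref{eq:backup}, let $D:=\min\{\widetilde V,\Lambda\}-\min\{V_\infty^*,\Lambda\}\ge0$, and consider $x$ with $V_\infty^*(x)\le\Lambda/2$. If the backup is used from $x$, then $\widetilde V(x)\ge\Lambda$ and $D(x)\ge\Lambda/2$. In that case
\[
\widetilde V_{\rm b}(x)\le\Lambda+\overline V\le2(1+\overline V/\Lambda)D(x).
\]
Otherwise $\widetilde V_{\rm b}(x)=\widetilde V(x)\le\Lambda+C_1r^2$, so the excess cost is at most $D(x)+C_1r^2$. Taking expectations and using \eqref{eq:regulator} completes the proof.
\hfill$\square$
\end{enumerate}

\end{document}
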